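# Reasoning on $\textit{DL-Lite}_{core}$ with Minimized Roles: Where Justified Exceptions and Circumscription Become Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exceptions on unnamed individuals are a central difficulty for defeasible description logics. Bozzato, Eiter and Serafini showed how to reason in ASP on $\textit{DL-Lite}_{\mathcal R}$ with justified exceptions, under a safety condition that excludes such exceptions. We ask whether a sufficiently weak base logic can replace the safety condition, and show that even $\textit{DL-Lite}_{core}$ cannot. This logic has no role inclusions, conjunction, disjunction or qualified existential restrictions. Yet, with defeasible axioms saying only that certain predicates are normally empty, instance checking is $\Pi^1_2$-complete, already for a fixed TBox. Over models with finitely many exceptions it is $\Pi^0_1$-complete. These knowledge bases are a form of circumscription, and we obtain a dichotomy: instance checking in $\textit{DL-Lite}_{core}$, circumscribed without priorities, is undecidable exactly when both minimized and varying roles are admitted. If no role varies, the problem is in coNP, with no restriction on recursion.

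## 1 Introduction

Ontologies often contain general statements that admit exceptions, and several non-monotonic description logics (DLs) have been designed to express them. Two of these are circumscription (Bonatti et al. 2009) and *justifiable exceptions* (Bozzato et al. 2018). In the latter, an instance of a defeasible axiom is overridden only if its violation can be proved. Role axioms can be defeasible too. For example, one can state that *"normally, one person is not the deputy of another"* while requiring that every manager has a deputy. The exceptions are then pairs, whose members need not have names.

Bozzato et al. (2021) studied this approach for $\textit{DL-Lite}_{\mathcal R}$. They gave an ASP translation for knowledge bases where no unnamed individual can reach a defeasible axiom, and complexity bounds for the case where polynomially many can. Entailment from recursive knowledge bases was left open.

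Work on circumscription meets the same obstacle. Minimizing roles makes $\mathcal{ALC}$ and $\mathcal{EL}$ undecidable (Bonatti et al. 2009; Di Stefano et al. 2025). The natural candidate for a logic that tolerates it is $\textit{DL-Lite}_{core}$, the common core of the *DL-Lite* family. Its axioms only test whether an element has an edge of a given role. They cannot inspect the other end of the edge or compare two edges. Indeed, the logic remains decidable with fixed and varying roles (Bonatti et al. 2015), and it keeps its classical complexity if all predicates are minimized (Bonatti et al. 2023).

We show that minimized and varying roles together nevertheless give $\textit{DL-Lite}_{core}$ the same degree of undecidability as full first-order circumscription on countable domains. Our contributions are the following:

- In Section 3 we introduce *core DKBs*, a small fragment of the defeasible knowledge bases of Bozzato et al. (2021), and relate them to circumscription.
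- In Section 4 we show that justifying a single exception can enforce any finite set of conditions of a certain form, which we call *tests*.
- In Section 5 we use tests to define every $\Pi^1_2$ set of numbers. The main idea is to identify the target of an edge *by exclusion*: the edge forces a mark on every number except its target.
- In Section 6 we derive that instance checking for core DKBs is $\Pi^1_2$-complete, and $\Pi^0_1$-complete over models with finitely many exceptions. Hence no ASP translation covers all core DKBs, even with disjunction and function symbols. We also prove a polynomial model property when no role varies, which completes the dichotomy for circumscription without priorities.

The longer proofs are given in the Appendix.

## 2 Preliminaries

**The language $\textit{DL-Lite}_{core}$.** We follow Calvanese et al. (2007). A *predicate* is a concept name $A$ or a role name $R$. A *role* $\rho$ has the form $R$ or $R^-$, a *basic concept* $B$ has the form $A$ or $\exists\rho$, and a *literal* $D$ has the form $B$ or $\neg B$. A *knowledge base (KB)* consists of a finite TBox of inclusions $B\sqsubseteq D$ and a finite ABox of assertions $D(a)$ and $R(a,b)$.

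We adopt the standard and unique name assumptions: all interpretations have the same countably infinite domain, and each individual name denotes itself. We identify an interpretation with its set of *facts* $A(u)$ and $R(u,v)$ over the finitely many predicates at hand. A fact $R(u,v)$ is an *edge*. It counts as an $R$-edge at $u$ and as an $R^-$-edge at $v$. The *type* of an element is the set of basic concepts that it satisfies.

**Circumscription.** In a *circumscribed KB*, each predicate is declared *minimized*, *fixed* or *varying*. Let $\min(\mathcal I)$ be the set of facts of $\mathcal I$ over minimized predicates. A model $\mathcal I$ is *minimal* if no model $\mathcal J$ that agrees with $\mathcal I$ on the fixed predicates has $\min(\mathcal J)\subsetneq\min(\mathcal I)$. There are no priorities, except in Corollary 2. *Instance checking* asks whether an assertion $D(a)$ holds in all minimal models.

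**Degrees of undecidability.** The $\Pi^0_1$ sets are the complements of the recursively enumerable (r.e.) sets. A set of numbers is $\Sigma^1_2$ if it has a definition $\exists Y\,\forall Z\,\theta$, where $Y,Z$ range over sets and $\theta$ is arithmetical. The complements of such sets are $\Pi^1_2$. A $\Pi^1_2$-complete set is neither $\Sigma^1_1$ nor $\Pi^1_1$ (Rogers 1967).

## 3 DL Knowledge Base with Closure Defaults

**Syntax.** A *defeasible knowledge base (DKB)* contains strict axioms and defeasible axioms $\mathrm D(\alpha)$. We need only two forms of the latter.

**Definition 1 (core DKB).** The *closure default* of a concept name $A$ is $\mathrm D(A\sqsubseteq\neg A)$. That of a role name $R$ is $\mathrm D(\mathrm{Dis}(R,R))$, where $\mathrm{Dis}$ is role disjointness. A *core DKB* is a $\textit{DL-Lite}_{core}$ KB together with the closure defaults of some predicates, which are called *closed*.

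**Semantics.** We recall the definitions of Bozzato et al. (2021). An axiom $\alpha$ is read as a sentence $\forall\vec x\,\phi_\alpha(\vec x)$. A *clashing assumption* is a pair $\langle\alpha,\vec e\rangle$, where $\vec e$ is a tuple of domain elements. A *clashing set* for it is a satisfiable set of possibly negated assertions that contradicts $\phi_\alpha(\vec e)$.

Let $\chi$ be a set of clashing assumptions. Then $\langle\mathcal I,\chi\rangle$ is a *CAS-model* if $\mathcal I$ satisfies the strict axioms and all instances of defeasible axioms that are not listed in $\chi$. It is *justified* if each member of $\chi$ has a clashing set that holds in every CAS-model $\langle\mathcal J,\chi\rangle$. In this case $\mathcal I$ is a *DKB-model*. We call it *bounded* if $\chi$ is finite, that is, if it is $n$-bounded for some $n$ in the sense of Bozzato et al. We write $\mathcal K\models D(a)$ if $D(a)$ holds in all DKB-models.

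**Proposition 1.** *The DKB-models of a core DKB are the minimal models of its strict part, with the closed predicates minimized and all others varying. A DKB-model $\mathcal I$ is bounded iff $\min(\mathcal I)$ is finite.*

*Proof.* An instance of a closure default is the negation of a minimized fact $f$. The set $\{f\}$ is a clashing set for it, and every clashing set for it entails $f$. View $\chi$ as a set of facts. Then $\langle\mathcal J,\chi\rangle$ is a CAS-model iff $\mathcal J$ is a model of the strict part with $\min(\mathcal J)\subseteq\chi$. So a CAS-model $\langle\mathcal I,\chi\rangle$ is justified iff every such $\mathcal J$ has $\min(\mathcal J)=\chi$. This says that $\chi=\min(\mathcal I)$ and that $\mathcal I$ is minimal. □

**Example 1.** Consider $\mathit{Manager}(\mathit{ann})$, $\mathit{Manager}\sqsubseteq\exists\mathit{hasDeputy}$ and $\exists\mathit{hasDeputy}^-\sqsubseteq\mathit{Manager}$, with $\mathit{hasDeputy}$ closed. In a DKB-model, the deputies form a single chain from $\mathit{ann}$, which is infinite or runs into a cycle. Every such chain is justified, so there is no bound on the number of unnamed exceptions. ◇

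## 4 Semantic Properties

We first show how a justification can quantify over submodels. Let $\mathcal K_0$ be a $\textit{DL-Lite}_{core}$ KB with a distinguished role name $\mathit{Gen}$ and distinguished individuals $d$ and $s$. A *frame* is a model of $\mathcal K_0$ that satisfies $\exists\mathit{Gen}(d)$. A frame is *minimal* if no proper subset of it is a frame.

**Definition 2 (probes, tests and matches).** A *probe* is a finite set of literals over the predicates of $\mathcal K_0$. A *test* is a nonempty finite list of probes.

Fix a nonempty finite set of tests, and regard all occurrences of probes in them as distinct. Assume that each probe $t$ has its own *idle position*: an individual $i_t\notin\{d,s\}$ such that $\mathcal K_0$ classically entails $\exists\mathit{Gen}(i_t)$ and $D(i_t)$ for all $D\in t$. Let $\mathit{Aux}$ consist of $s$ and the idle positions.

A *match* of a test in a frame $F$ consists of a model $F'\subseteq F$ of $\mathcal K_0$ and, for each probe $t$ of the test, an element outside $\mathit{Aux}$ that satisfies all literals of $t$ in $F'$. A frame is *clean* if no test has a match in it.

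Note that $F'$ need not be a frame, so it may omit everything that is generated from $d$.

A *transversal* is a set that contains exactly one probe from each test. A *token* is a probe, a transversal or the symbol $*$. The core DKB $\mathcal K$ extends $\mathcal K_0$ by the axioms of Table 1, where $Q_k$, $X_k$, $\mathit{Sel}$ and $\mathit{Home}$ are fresh. All predicates are closed except the $Q_k$ and $X_k$.

**Table 1.** Axioms for tokens.

| For | Axioms |
|---|---|
| each token $k$ | $\exists Q_k(d)$, $\ \exists Q_k^-\sqsubseteq X_k$ |
| each probe $t$ | $X_t\sqsubseteq D$ for $D\in t$; $\ \neg X_t(b)$ for $b\in\mathit{Aux}\setminus\{i_t\}$ |
| each transversal $\tau$ | $X_\tau\sqsubseteq\mathit{Sel}$, $\ X_\tau\sqsubseteq\exists\mathit{Gen}$; $\ X_\tau\sqsubseteq\neg X_t$ for all probes $t$; $\ \neg X_\tau(b)$ for $b\in\mathit{Aux}\setminus\{i_t: t\in\tau\}$ |
| the token $*$ | $X_*\sqsubseteq\mathit{Sel}$, $\ X_*\sqsubseteq\mathit{Home}$, $\ \mathit{Home}(s)$, $\ \mathit{Home}(d)$ |
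| each $b\in\mathit{Aux}$ | $\mathit{Sel}(b)$ |

To *place* a token $k$ at $u$ means to set $X_k=\{u\}$ and $Q_k=\{(d,u)\}$. Intuitively, the exception $\mathit{Sel}(d)$ can be avoided only if all probes of some test leave their idle positions.

**Proposition 2 (justification by tests).**

1. *If $\mathcal K\not\models X_*(s)$, then there is a clean frame.*
2. *If there is a clean minimal frame $F$, then $X_*(s)$ fails in some DKB-model of $\mathcal K$, which is bounded if $F$ is finite.*

*Proof.* We use Proposition 1 throughout.

(1) Let $\mathcal I$ be a minimal model in which $X_*(s)$ fails. Placing $*$ at $s$ gives a model $\mathcal I_1$ with the same minimized facts, which is therefore minimal too. By its minimality, $\mathit{Home}=\{s,d\}$. Thus $X_*(d)$ and $\mathit{Sel}(d)$ hold in $\mathcal I$. Some $X_\tau$ holds at $d$, since otherwise $\mathit{Sel}(d)$ could be deleted from $\mathcal I_1$. Hence the restriction $F$ of $\mathcal I$ to the predicates of $\mathcal K_0$ is a frame.

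Suppose that a test $\pi$ has a match in $F$, with submodel $F'$. Extend $F'$ by the asserted $\mathit{Sel}$- and $\mathit{Home}$-facts. Place the probes of $\pi$ as in the match, every other probe at its idle position, and $*$ at $s$. Place each transversal at the idle position of the probe that it takes from $\pi$; no probe occupies this position. The result is a model whose minimized facts lie in $\min(\mathcal I)\setminus\{\mathit{Sel}(d)\}$, a contradiction.

(2) Extend $F$ by the asserted $\mathit{Sel}$- and $\mathit{Home}$-facts and by $\mathit{Sel}(d)$. Place the probes at their idle positions and all other tokens at $d$. This gives a model $\mathcal I$ in which $X_*(s)$ fails.

Let $\mathcal J$ be a model with $\min(\mathcal J)\subseteq\min(\mathcal I)$, and let $F'\subseteq F$ be its restriction to the predicates of $\mathcal K_0$. Every $X_k$ is nonempty in $\mathcal J$. As $F$ is clean, each test has a probe $t$ with $X_t(i_t)\in\mathcal J$. Let $\tau$ be a transversal of such probes. In $\mathcal J$, the concept $X_\tau$ is then disjoint from $\mathit{Aux}$ and contained in $\mathit{Sel}$, so it holds at $d$. Hence $\mathit{Sel}(d)\in\mathcal J$ and $F'$ is a frame, which gives $F'=F$. Thus $\min(\mathcal J)=\min(\mathcal I)$, and $\mathcal I$ is minimal. □

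## 5 Translation of Arithmetic into Core DKBs

We give the translation in two variants. The *finite variant* encodes an r.e. set, and the *infinite variant* encodes a $\Sigma^1_2$ set.

**Normal form.** We use structures with unary predicates $\mathit{In},\mathit{First},\mathit{Last}$ and a finite set $G$ of unary function symbols, among them $\mathit{succ},\mathit{pred},q,\ell$.

A *segment* is such a structure with domain $\{0,\dots,m\}$, where $m\ge1$, or with domain $\mathbb N$. In a segment, $\mathit{First}=\{0\}$, the set $\mathit{Last}$ is $\{m\}$ or empty, respectively, and $\mathit{In}$ is disjoint from both. The functions $\mathit{succ}$ and $\mathit{pred}$ are the usual ones, with $\mathit{succ}(m)=m$ and $\mathit{pred}(0)=0$. Every segment satisfies, for all $x$,

$$
\begin{gathered}
\mathit{First}(x)\to\mathit{pred}(x)=x,\qquad \mathit{Last}(x)\to\mathit{succ}(x)=x,\\
\neg\mathit{First}(x)\to\mathit{succ}(\mathit{pred}(x))=x\wedge\neg\mathit{Last}(\mathit{pred}(x)).
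\end{gathered}\tag{1}
$$

A *branch* is an infinite sequence $0=u_0,u_1,\dots$ with $u_{j+1}\ne0$ and $q(u_{j+1})=u_j$ for all $j$. A segment is *barred* if every branch contains some $u$ with $\ell(u)=0$. It is *leafless* if every element equals $q(u)$ for some $u\neq0$.

A *pattern* is a nonempty conjunction of formulas $y=g(x)$, $y\ne g(x)$, $A(x)$ and $\neg A(x)$, where the variables $x,y$ may coincide. Each function symbol may occur at most once in a pattern, and $A(x)$ and $\neg A(x)$ may not both occur. A structure *avoids* a set $\Phi$ of patterns if no assignment satisfies a member of $\Phi$.

**Lemma 1 (normal form).** *Let $S\subseteq\mathbb N$.*

1. *If $S$ is r.e., there is a finite set $\Phi$ of patterns such that $n\in S$ iff some finite segment with $|\mathit{In}|=n$ avoids $\Phi$.*
2. *If $S$ is $\Sigma^1_2$, there is a finite set $\Phi$ of patterns such that $n\in S$ iff some barred infinite segment with $|\mathit{In}|=n$ avoids $\Phi$. Moreover, every infinite segment that avoids $\Phi$ is leafless.*

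*In both cases, $\Phi$ can be chosen so that every structure avoiding it satisfies (1).*

**Translation rules overview.** Fix $S$ and $\Phi$ as in Lemma 1. Each $g\in G$ becomes a role name and receives two further role names $\mathit{Dn}_g$ and $\mathit{Up}_g$. Table 2 defines $\mathcal K_0$ for an input $n$, and Table 3 lists the tests.

In the intended frame, a $\mathit{Gen}$-chain from $d$ generates a segment together with its functions. The role $\mathit{Dn}_g$ leads to the previous number and $\mathit{Up}_g$ to the next one. At the ends of the segment they lead to $d$, and from there to the sink $s$. The role $\mathit{Par}$ is a copy of $q$ that can be followed backwards.

**Table 2.** The KB $\mathcal K_0$, where $g$ ranges over $G$ and $t$ over the probes.

| Label | Axioms |
|---|---|
| (gen) | $\exists\mathit{Gen}^-\sqsubseteq\exists\mathit{Gen}$, $\ \exists\mathit{Gen}^-\sqsubseteq\mathit{Num}$, $\ \exists\mathit{Gen}^-\sqsubseteq\exists g$, $\ \mathit{In}\sqsubseteq\mathit{Num}$ |
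| (fun) | $\exists g^-\sqsubseteq\mathit{Num}$, $\ \exists g^-\sqsubseteq\exists\mathit{Dn}_g$, $\ \exists g^-\sqsubseteq\exists\mathit{Up}_g$, $\ \exists\mathit{Dn}_g^-\sqsubseteq\exists\mathit{Dn}_g$, $\ \exists\mathit{Up}_g^-\sqsubseteq\exists\mathit{Up}_g$ |
| (input) | $\mathit{First}(c_0)$, $\ \mathit{Num}(c_0)$, $\ \mathit{In}(c_1),\dots,\mathit{In}(c_n)$ |
| (anchor) | $\mathit{Anchor}(d)$, $\ \mathit{Dn}_g(d,s)$, $\ \mathit{Up}_g(d,s)$ |
| (aux) | $\mathit{Num}(b)$ and $R(b,s)$, for all $b\in\mathit{Aux}$ and all role names $R\neq\mathit{Par}$ of $\mathcal K_0$ |
| (idle) | $D(i_t)$, for each $D\in t$ that is a concept name or a negative literal |
| finite variant only | $\mathit{Last}(c_\infty)$, $\ \mathit{Num}(c_\infty)$ |
| infinite variant only | $\exists\mathit{Gen}^-\sqsubseteq\exists\mathit{Par}$, $\ \exists\mathit{Par}\sqsubseteq\exists\ell$, $\ \exists\mathit{Par}\sqsubseteq\exists\mathit{Par}^-$, $\ \neg\exists\mathit{Par}(d)$, $\ \mathit{Par}(s,s)$; $\ \mathit{Par}(i_t,s)$ and $\mathit{Par}(s,i_t)$ if $\exists\mathit{Par}\in t$ |

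**Table 3.** The tests, where $g$ ranges over $G$.

| Label | Variant | Probes |
|---|---|---|
| (cover) | both | $\{\mathit{Anchor},\exists\mathit{Gen}\}$, $\{\mathit{Num},\neg\exists\mathit{Gen}^-\}$ |
| (down) | both | $\{\mathit{Num},\exists g\}$, $\{\mathit{Anchor},\neg\exists\mathit{Dn}_g^-\}$ |
| (grow) | both | $\{\mathit{Num},\neg\mathit{Last},\exists\mathit{succ},\neg\exists\mathit{Dn}_{\mathit{succ}}^-\}$ |
| (up-fin) | finite | $\{\mathit{Num},\exists g\}$, $\{\mathit{Anchor},\neg\exists\mathit{Up}_g^-\}$ |
| (up-inf) | infinite | $\{\mathit{Num},\exists g\}$, $\{\mathit{Num},\neg\exists g^-,\neg\exists\mathit{Dn}_g^-,\neg\exists\mathit{Up}_g^-\}$ |
| (root) | infinite | $\{\mathit{First},\exists\mathit{Par}\}$, $\{\mathit{Anchor},\neg\exists\mathit{Par}^-\}$ |
| (parent) | infinite | $\{\mathit{Num},\neg\mathit{First},\exists q,\exists\mathit{Par}\}$, $\{\mathit{Num},\neg\exists\mathit{Dn}_q^-,\neg\exists\mathit{Up}_q^-,\neg\exists\mathit{Par}^-\}$ |
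| (bar) | infinite | $\{\mathit{First},\exists\mathit{Par},\neg\exists\ell^-\}$ |

In addition, each pattern in $\Phi$ yields a *pattern test*, with one probe $t_x$ for each variable $x$. The probe $t_x$ contains $\mathit{Num}$ and the literals $A$ or $\neg A$ that the pattern states about $x$. Furthermore:

- for a conjunct $y=g(x)$, we add $\exists g$ to $t_x$, and we add $\neg\exists\mathit{Dn}_g^-$ and $\neg\exists\mathit{Up}_g^-$ to $t_y$;
- for a conjunct $y\ne g(x)$, we add $\exists g$ to $t_x$ and $\neg\exists g^-$ to $t_y$.

**Example 2.** Let $g(7)=3$ in the intended frame. A submodel that keeps the $g$-edge of $7$ must keep both chains that start at $3$. They mark $2,1,0$ with $\exists\mathit{Dn}_g^-$ and $4,5,\dots$ with $\exists\mathit{Up}_g^-$. The only number that can avoid both marks is $3$, so the probes express the equation $y=g(x)$. In an arbitrary frame, a chain might return to its starting point and hide a match. The tests (down), (grow), (up-fin) and (up-inf) rule this out. ◇

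**Translation process.** The *base* consists of the facts asserted in $\mathcal K_0$ and the facts $\mathit{Num}(c_j)$. It is a model of $\mathcal K_0$: all asserted edges end in $s$, except $\mathit{Par}(s,i_t)$, and no probe contains both $\exists\mathit{Par}$ and $\neg\exists\mathit{Par}^-$. The assertions about $i_t$ make it an idle position in the sense of Definition 2. Let $\mathcal K^S_n$ be the core DKB obtained by adding the axioms of Table 1. It depends on $n$ only through the assertions $\mathit{In}(c_1),\dots,\mathit{In}(c_n)$.

**Correctness.** The following holds for both variants.

**Proposition 3.**

1. *If $\mathcal K_0$ has a clean frame, then $n\in S$.*
2. *If $n\in S$, then $\mathcal K_0$ has a clean minimal frame, which is finite in the finite variant.*

Propositions 2 and 3 together give the main result.

**Theorem 1.** *Let $S\subseteq\mathbb N$.*

1. *If $S$ is $\Sigma^1_2$, then in the infinite variant $n\in S$ iff $\mathcal K^S_n\not\models X_*(s)$.*
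2. *If $S$ is r.e., then in the finite variant $n\in S$ iff $X_*(s)$ fails in some bounded DKB-model of $\mathcal K^S_n$.*

The result does not depend on complex assertions. Each assertion $D(a)$ can be replaced by $A(a)$ and $A\sqsubseteq D$, for a fresh varying concept name $A$. Nor does it depend on closed concept names. Each closed $A$ can be replaced by $\exists R_A$, for a fresh closed role $R_A$, since no axiom constrains the targets of $R_A$.

## 6 Complexity of Reasoning Problems

We shall use the following *monadic reduction*. Any two nonempty sets are the domain and range of their product. Hence a fixed or varying role can be replaced by two unary predicates of the same status, which are both empty or both nonempty and contain the respective endpoints of the asserted edges. Monadic second-order logic with equality over an infinite set is decidable (Behmann 1922).

### 6.1 Minimized and Varying Roles

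**Theorem 2.** *Instance checking for core DKBs is $\Pi^1_2$-complete. Over bounded DKB-models it is $\Pi^0_1$-complete. Each lower bound holds for a fixed TBox, fixed defeasible axioms and a fixed query $A(a)$.*

*Proof.* For the lower bounds, apply Theorem 1 to complete sets $S$.

Non-entailment says that there is a model violating the query such that no interpretation is a smaller model. Interpretations are sets of facts, and being a model is an arithmetical property. So non-entailment is $\Sigma^1_2$. This argument applies to all circumscribed $\textit{DL-Lite}_{core}$ KBs.

For bounded models, let $H$ be a finite set of minimized facts. By the monadic reduction, we can decide whether some model $\mathcal I$ has $\min(\mathcal I)=H$, and whether some such model violates the query. Applying this to $H$ and its subsets decides whether $H$ belongs to a minimal countermodel. Enumerating all $H$ shows that non-entailment is r.e. □

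Every core DKB is a $\textit{DL-Lite}_{\mathcal R}$ DKB. Thus the ASP translation of Bozzato et al. (2021) cannot be extended to all DKBs under their semantics.

**Corollary 1.** *No computable translation reduces instance checking for core DKBs to cautious or brave reasoning from finite disjunctive programs with function symbols under answer set semantics.*

*Proof.* For such programs, cautious reasoning is in $\Pi^1_1$ and brave reasoning is in $\Sigma^1_1$ (Eiter and Gottlob 1997). □

Priorities can take the place of varying predicates. With two priority levels, models are compared by inclusion on the higher level, and on the lower level only in case of equality.

**Corollary 2.** *Instance checking in $\textit{DL-Lite}_{core}$ is $\Pi^1_2$-complete if all predicates are minimized with two priority levels.*

*Proof.* In $\mathcal K^S_n$, put the $Q_k$ and $X_k$ on the lower level. Every model that is minimal in the prioritized sense is a DKB-model. Conversely, in the model built for Proposition 2(2), each predicate of the lower level has a single fact, and it is nonempty in every model. So this model is minimal in the prioritized sense. Membership follows as in Theorem 2. □

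### 6.2 Decidable Cases

If no role varies, recursion through minimized roles does no harm.

**Proposition 4 (polynomial model property).** *Let $\mathcal I$ be a minimal model of a circumscribed $\textit{DL-Lite}_{core}$ KB without varying roles, and let $e$ be an element. Then there is a minimal model with polynomially many facts in which $e$ has the same type. For such KBs, minimality of a model with finitely many facts can be checked in polynomial time.*

**Theorem 3 (dichotomy).** *Fix which of the statuses minimized, fixed and varying are admitted for roles, and admit all three for concept names. Then instance checking for circumscribed $\textit{DL-Lite}_{core}$ KBs without priorities is*

1. *$\Pi^1_2$-complete, if both minimized and varying roles are admitted;*
2. *in coNP, if varying roles are not admitted;*
3. *decidable, if minimized roles are not admitted.*

*Proof.* Item 1 follows from Proposition 1 and the proof of Theorem 2. For item 2, guess a small countermodel and check it, using Proposition 4. Item 3 is known (Bonatti et al. 2015). It also follows from the monadic reduction, which turns the question into a monadic second-order sentence. □

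In particular, instance checking is in coNP for core DKBs that close all their roles. This class contains recursive DKBs such as the one in Example 1.

## 7 Related Work

Bozzato et al. (2021) proved that entailment is coNP-complete for exception-safe DKBs. They also proved $\Pi^p_2$-completeness when polynomially many Skolem terms can reach a defeasible axiom. Theorem 2 shows that dropping such safety conditions leads to undecidability, even if role inclusions are removed and only bounded models are considered.

Most decidability results for circumscribed DLs let all roles vary (Bonatti et al. 2009, 2011; Lutz et al. 2023). The works closest to ours are those of Bonatti et al. (2015), on fixed roles in *DL-Lite*, and of Bonatti et al. (2023), who compare *DL-Lite* dialects under different treatments of concepts and roles. The latter show that concept satisfiability in $\textit{DL-Lite}_{core}$ keeps its classical complexity when all predicates are minimized. Proposition 4 gives a weaker bound for a larger class, which admits fixed predicates and varying concepts.

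Di Stefano et al. (2025) proved undecidability for minimal models of $\mathcal{EL}$ and ExpSpace-hardness for $\textit{DL-Lite}_{horn}$. We know of no earlier undecidability result for circumscribed $\textit{DL-Lite}_{core}$. Under classical semantics, conjunctive queries with inequalities are undecidable over this logic (Marcinkowski and Ostropolski-Nalewaja 2025). There the query supplies the joins, whereas our query is a single assertion.

The idea that a defect in an encoding should give rise to a smaller model is not ours. It is the saturation technique of Eiter and Gottlob (1995), used for grids by Bonatti et al. (2009) and Di Stefano et al. (2025). Proposition 2 is a version of it that needs no disjunction. The new ingredients are the identification of edge targets by exclusion and the tests that make this identification sound. The level $\Pi^1_2$ is the one that Schlipf (1987) established for first-order circumscription over countable models.

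## 8 Conclusion

We have determined which treatments of roles keep instance checking in circumscribed $\textit{DL-Lite}_{core}$ decidable. Without priorities, the only combination that fails is that of minimized and varying roles. Justified exceptions produce this combination as soon as one role is normally empty and another is unconstrained by defaults. The resulting problem is beyond ASP, even with function symbols.

Our construction uses a fixed but large number of roles. We do not know the least numbers of minimized and of varying roles that cause undecidability. It also remains open whether strict axioms without negation restore decidability, and whether the coNP bound of Theorem 3 is tight.

## Appendix A Proofs of Main Results

### A.1 Normal Form

*Proof of Lemma 1.* We first convert a universal sentence $\psi$ over unary symbols into patterns. Negate $\psi$, name every subterm by a variable using conjuncts $y=g(x)$, and pass to disjunctive normal form. Discard the disjuncts that contain both $A(x)$ and $\neg A(x)$. Replace $x=y$ and $x\ne y$ by $y=\mathit{id}(x)$ and $y\ne\mathit{id}(x)$, and add the pattern $x\neq\mathit{id}(x)$. Finally, replace each occurrence of a function symbol $g$ in the disjuncts by a fresh copy $g'$, and add the pattern $y=g(x)\wedge y\ne g'(x)$. A structure satisfies $\psi$ iff it has an expansion that avoids the resulting patterns.

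It therefore suffices to give universal sentences, in which we always include (1). Constants are available as constant functions, and $0$ is defined by $\mathit{First}$. In a segment, the equation $\mathit{In}=\{1,\dots,\nu\}$ for a constant $\nu$ is expressed by

$$
\forall x\,\big(\mathit{In}(\mathit{succ}(x))\to\mathit{First}(x)\vee\mathit{In}(x)\big)\ \wedge\ \big(\mathit{First}(\nu)\vee\mathit{In}(\nu)\big)\ \wedge\ \neg\mathit{In}(\mathit{succ}(\nu)).
$$

We include this sentence in both cases.

*Case 1.* Take a counter machine that halts exactly on the inputs in $S$ (Minsky 1967), and let halting configurations repeat. Use one function for the state at time $x$ and one for each counter. States are numerals $\mathit{succ}^j(0)$, and we require that none of them is in $\mathit{Last}$. The sentence says the following:

- The configuration at time $0$ is the initial one for input $\nu$.
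- For $x\notin\mathit{Last}$, no counter value at $x$ is in $\mathit{Last}$, and the configuration at $\mathit{succ}(x)$ follows from the one at $x$ in one step.
- For $x\in\mathit{Last}$, the state is the halting state.

A finite segment satisfying this describes a halting run. Conversely, every halting run fits into a long enough segment.

*Case 2.* Fix a recursive bijection between $\mathbb N$ and the finite sequences of numbers, with $0$ coding the empty sequence. By Kleene's normal form (Rogers 1967), there is an arithmetical formula $\theta$ such that $n\in S$ iff, for some $Y\subseteq\mathbb N$, every infinite sequence has a finite prefix whose code $u$ satisfies $\theta(n,Y,u)$.

Take the first-order sentence with additional symbols $+,\times,Y$ that states:

- the recursion equations of $+$ and $\times$;
- that $q$ deletes the last entry of a coded sequence, with $q(0)=0$;
- that $\ell(u)=0$ iff $\theta(\nu,Y,u)$.

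In an infinite segment satisfying it, $+$ and $\times$ are standard. Such a segment is leafless, and its branches are the lists of prefixes of infinite sequences. Hence a barred one with $|\mathit{In}|=n$ exists iff $n\in S$.

It remains to make the sentence universal and unary. Skolemize it, and replace $Y$ by its characteristic function. Add functions $f_1,f_2$ with $f_1(0)=f_2(0)=0$ and

$$
(f_1,f_2)(\mathit{succ}(w))=\begin{cases}(\mathit{succ}(f_2(w)),\,0)&\text{if } f_1(w)=0,\\ (\mathit{pred}(f_1(w)),\,\mathit{succ}(f_2(w)))&\text{otherwise.}\end{cases}
$$

These universal axioms make $(f_1,f_2)$ a bijection from $\mathbb N$ to $\mathbb N^2$. Call its inverse $\mathit{pair}$. Write every function of higher arity as a unary function of nested pairs. Then replace each subterm $\mathit{pair}(r,r')$, innermost first, by a new universally quantified variable $w$ with the premise $f_1(w)=r\wedge f_2(w)=r'$. □

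### A.2 Translation Correctness

*Proof of Proposition 3(1).* Let $F$ be a clean frame. Every frame contained in $F$ is clean as well, so we may make two assumptions.

- The concepts $\mathit{In}$, $\mathit{First}$, $\mathit{Last}$ and $\mathit{Anchor}$ hold only where they are asserted. This is possible since they occur on no right-hand side in $\mathcal K_0$.
- Every role name $R\neq\mathit{Par}$ is a partial function. Since $\exists R^-$ occurs on no right-hand side, we can keep just one outgoing edge per element, namely the asserted one if there is one.

Let $U$ be the set of elements outside $\mathit{Aux}$ that satisfy $\mathit{Num}$. For a set $Y$ of edges of $F$ with role names in $G$, let $F[Y]$ consist of the base, all $\mathit{Num}$-facts of $F$, the set $Y$ and, for each $g(u,v)\in Y$, the $\mathit{Dn}_g$-path and the $\mathit{Up}_g$-path of $F$ that start at $v$. By (fun), these paths never stop. So $F[Y]\subseteq F$ is a model of $\mathcal K_0$.

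We say that a path *visits* the elements that it reaches after one or more steps. Suppose that $g(u,v)$ is the only $g$-edge in $Y$. Then in $F[Y]$, outside $\mathit{Aux}$, the concept $\exists g^-$ holds at most at $v$, while $\exists\mathit{Dn}_g^-$ and $\exists\mathit{Up}_g^-$ hold exactly at the elements visited by the respective path from $v$.

*Step 1: each $g\in G$ is a total function on $U$.* The test (cover) has no match with submodel $F$. So every $u\in U$ satisfies $\exists\mathit{Gen}^-$, and hence has an edge $g(u,v)$. The test (down) has no match with submodel $F[\{g(u,v)\}]$. So the $\mathit{Dn}_g$-path from $v$ visits $d$. A path from an element of $\mathit{Aux}$ visits only $s$, and therefore $v\in U$.

After $d$, the path stays at $s$. Thus it visits only finitely many elements. It does not visit $v$, since a path that returns to its start is periodic. Let $\mathfrak M$ be the structure that $F$ defines on $U$.

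*Step 2: $\mathit{succ}$ increases a rank.* Let $\delta(v)$ be the number of $\mathit{Dn}_{\mathit{succ}}$-steps from $v$ to $s$. Let $u\in U$ be outside $\mathit{Last}$, and let $v=\mathit{succ}(u)$. By (grow), applied to $F[\{\mathit{succ}(u,v)\}]$, the $\mathit{Dn}_{\mathit{succ}}$-path from $v$ visits $u$. Hence

$$\delta(u)<\delta(\mathit{succ}(u))<\infty.\tag{2}$$

*Step 3: for $u\in U$, the $\mathit{Up}_g$-path from $v=g(u)$ does not visit $v$.* In the finite variant this follows from (up-fin), as in Step 1. In the infinite variant, no element of $U$ is in $\mathit{Last}$, so $U$ is infinite by (2). By (up-inf), applied to $F[\{g(u,v)\}]$, each element of $U\setminus\{v\}$ is visited by one of the two paths from $v$. So the $\mathit{Up}_g$-path visits infinitely many elements, and it cannot be periodic.

*Step 4: $\mathfrak M$ avoids $\Phi$.* Suppose that an assignment $\mu$ satisfies a pattern. For each conjunct that mentions a term $g(x)$, put the $g$-edge leaving $\mu(x)$ into $Y$. Each $g$ occurs at most once in the pattern. By Steps 1 and 3, every $\mu(x)$ therefore satisfies its probe $t_x$ in $F[Y]$. This is a match of the pattern test, a contradiction.

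*Step 5: $\mathfrak M$ is isomorphic to a segment.* By Step 4, it satisfies (1). Let $e_0=c_0$ and $e_{j+1}=\mathit{succ}(e_j)$, stopping if $\mathit{Last}$ is reached. By (2), the $e_j$ are distinct. By (1) and (2), the function $\mathit{pred}$ decreases $\delta$ on $U\setminus\{c_0\}$. So iterating $\mathit{pred}$ leads from every element to $c_0$, and by (1) every element is some $e_j$. It also follows that $\mathit{pred}(e_{j+1})=e_j$.

We identify $e_j$ with $j$. The segment has $|\mathit{In}|=n$. In the finite variant it contains $c_\infty$ and is thus finite, so $n\in S$. In the infinite variant it is infinite, and it remains to show that it is barred.

*Step 6: $\mathit{Par}$ agrees with $q$ below $0$.* Put $\bar q(0)=d$, and $\bar q(u)=q(u)$ for $u\neq0$. Say that $u\in U$ has *level* $k$ if $k$ is least with $q^k(u)=0$. Every element of $U$ has a $\mathit{Par}$-successor and $d$ has none, so $d\notin U$. We show by induction on the level of $u$ that $\bar q(u)$ is its only $\mathit{Par}$-successor.

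Suppose that $\mathit{Par}(u,w)\in F$ with $w\ne\bar q(u)$. By the axiom $\exists\mathit{Par}\sqsubseteq\exists\mathit{Par}^-$, there is a sequence $u=v_0,v_1,\dots$ with $\mathit{Par}(v_{j+1},v_j)\in F$ for all $j$. By the induction hypothesis, the only elements reachable from $\bar q(u)$ by zero or more $\mathit{Par}$-steps are $d$ and elements of smaller level than $u$. Since $u$ is reachable from every $v_j$, no $v_j$ equals $\bar q(u)$.

Let $Y$ consist of the $q$-edge leaving $u$ and the $\ell$-edges leaving the $v_j$. Add $\mathit{Par}(u,w)$ and all $\mathit{Par}(v_{j+1},v_j)$ to $F[Y]$. This gives a model of $\mathcal K_0$ in which $\bar q(u)$ does not satisfy $\exists\mathit{Par}^-$. If $u=0$, then $u$ and $d$ match (root). Otherwise, by Steps 1 and 3, $u$ and $q(u)$ match (parent). Both cases contradict that $F$ is clean.

*Step 7: $\mathfrak M$ is barred.* Suppose that a branch $u_0,u_1,\dots$ has $\ell(u_j)\ne0$ for all $j$. Let $Y$ consist of the $\ell$-edges leaving the $u_j$. Add to $F[Y]$ the edges $\mathit{Par}(u_j,\bar q(u_j))$, which are in $F$ by Step 6. In this model of $\mathcal K_0$, the element $0$ matches (bar), a contradiction. Hence $n\in S$ by Lemma 1. □

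*Proof of Proposition 3(2).* Let $\mathfrak M$ be the segment given by Lemma 1, with domain $U$. Identify $0$ with $c_0$ and the elements of $\mathit{In}$ with $c_1,\dots,c_n$. In the finite variant, identify $m$ with $c_\infty$. Identify the remaining numbers with distinct unnamed elements. Let $F^*$ consist of the base, the edge $\mathit{Gen}(d,0)$ and, for all $u\in U$ and $g\in G$, the facts

$$
\mathit{Num}(u),\quad \mathit{Gen}(u,\mathit{succ}(u)),\quad g(u,g(u)),\quad \mathit{Dn}_g(u,u-1),\quad \mathit{Up}_g(u,u+1),
$$

where $-1$ and $m+1$ stand for $d$. In the infinite variant, also add $\mathit{Par}(u,\bar q(u))$, with $\bar q$ as in Step 6.

In $F^*$, each element outside $\mathit{Aux}$ has at most one successor per role name. So there is a least $F\subseteq F^*$ that contains the base and $\mathit{Gen}(d,0)$ and satisfies all inclusions other than $\exists\mathit{Par}\sqsubseteq\exists\mathit{Par}^-$. It contains all $\mathit{Gen}$-, $g$- and $\mathit{Par}$-edges of $F^*$. In the infinite variant $\mathfrak M$ is leafless, so $F$ satisfies the remaining inclusion too. The negative assertions hold, as we added no fact about an idle position and no $\mathit{Par}$-edge leaving $d$. Hence $F$ is a frame. Every frame inside $F^*$ contains $F$, so $F$ is minimal. It is finite if $U$ is.

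To see that $F$ is clean, let $F'\subseteq F$ be a model of $\mathcal K_0$. Outside $\mathit{Aux}$, the concept $\mathit{Num}$ holds only in $U$, and $\mathit{Anchor}$ holds only at $d$. If $d$ satisfies $\exists\mathit{Gen}$ in $F'$, then all of $U$ satisfies $\exists\mathit{Gen}^-$. This excludes a match of (cover).

Next, let $u\in U$ satisfy $\exists g$ in $F'$. By (fun), the following hold in $F'$:

- $g(u)$ satisfies $\exists g^-$;
- $d$ and all numbers below $g(u)$ satisfy $\exists\mathit{Dn}_g^-$;
- all numbers above $g(u)$ satisfy $\exists\mathit{Up}_g^-$, and so does $d$ in the finite variant.

This excludes matches of (down), (grow), (up-fin) and (up-inf). It also shows that a match of a pattern test would satisfy the pattern in $\mathfrak M$, which is impossible.

If $u\in U$ satisfies $\exists\mathit{Par}$ in $F'$, then $\bar q(u)$ satisfies $\exists\mathit{Par}^-$. This excludes (root). It also excludes (parent), whose second probe could only be satisfied at $q(u)$.

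Finally, let $0$ satisfy $\exists\mathit{Par}$ in $F'$. The axiom $\exists\mathit{Par}\sqsubseteq\exists\mathit{Par}^-$ yields a branch all of whose elements satisfy $\exists\mathit{Par}$, and hence $\exists\ell$, in $F'$. As $\mathfrak M$ is barred, $0$ satisfies $\exists\ell^-$ in $F'$. This excludes (bar). □

### A.3 Knowledge Bases without Varying Roles

*Proof of Proposition 4.* Let $\mathrm{cl}$ denote the closure of a set of basic concepts under the positive inclusions of the TBox. It commutes with unions. Let $\mathrm{given}(u)$ be the set of basic concepts that $u$ has in $\mathcal I$ through a positive assertion or a fixed predicate. For a set $H$ of minimized edges, put

$$\mathrm{tp}_H(u)=\mathrm{cl}\big(\mathrm{given}(u)\cup\{\exists\rho: H\text{ has a }\rho\text{-edge at }u\}\big).$$

Call $H$ *sufficient* if it contains the asserted minimized edges and has a $\rho$-edge at $u$ whenever $\rho$ is minimized and $\exists\rho\in\mathrm{tp}_H(u)$.

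Let $H_{\mathcal I}$ be the set of minimized edges of $\mathcal I$. In any model that agrees with $\mathcal I$ on the fixed predicates, the minimized edges form a sufficient set $H$, and each $u$ satisfies $\mathrm{tp}_H(u)$. Conversely, each sufficient $H\subseteq H_{\mathcal I}$ defines such a model, whose types are exactly the sets $\mathrm{tp}_H(u)$. The negative axioms hold in it because types only shrink. We obtain:

> (M) $\mathcal I$ is minimal iff no proper subset of $H_{\mathcal I}$ is sufficient and each minimized concept name that holds at an element $u$ belongs to $\mathrm{tp}_{H_{\mathcal I}}(u)$.

With finitely many facts, (M) can be checked in polynomial time. For each edge $w$, start from $H_{\mathcal I}\setminus\{w\}$ and repeatedly delete any edge that implies, at one of its endpoints, a minimized $\exists\rho$ for which no edge remains. No deleted edge lies in a sufficient subset of $H_{\mathcal I}\setminus\{w\}$. So such a subset exists iff the remainder is sufficient.

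*Step 1: a derivation forest.* Starting from the asserted minimized edges, build a set $H$ in stages. Whenever a minimized $\exists\rho$ is in $\mathrm{tp}_H(u)$ and $H$ has no $\rho$-edge at $u$, add an edge $\rho(u,v)$ of $\mathcal I$. We say that this edge has *source* $u$, *direction* $\rho$ and *target* $v$. With a fair schedule the limit is sufficient, so it equals $H_{\mathcal I}$ by (M). At every stage,

$$\mathrm{tp}_H(u)=\mathrm{cl}\big(\mathrm{given}(u)\cup\{\exists\rho^-:\text{an added edge has direction }\rho\text{ and target }u\}\big).\tag{3}$$

An added edge with source $u$ and direction $\rho$ is a *root* if $\exists\rho\in\mathrm{cl}(\mathrm{given}(u))$. Otherwise its *parent* is the earliest added edge with target $u$ whose direction $\sigma$ satisfies $\exists\rho\in\mathrm{cl}(\{\exists\sigma^-\})$. By (3), the parent exists and was added earlier.

Call an added edge *essential* if its target is $e$ and its addition enlarged $\mathrm{tp}_H(e)$. By (3), every parent with target $e$ is essential. Essential edges have distinct directions. So there are at most $r$ of them, where $r$ is the number of roles, counting inverses. Let $W$ be the finite forest formed by the essential edges and their ancestors.

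*Step 2: separating the edges.* Give each inessential edge of $W$ a fresh target. Roots keep their sources, and every other edge now starts at the new target of its parent. We claim:

> (U) Among $W$ and the asserted edges, each $w\in W$ with direction $\rho$ is the only $\rho$-edge at its source.

When $w$ was added, its source had no $\rho$-edge. This rules out asserted edges, and other edges of $W$ with the same source and direction. It remains to consider an edge $w'\in W$ with direction $\rho^-$ whose new target is the new source of $w$. Then the old target of $w'$ is the old source of $w$, so $w'$ was added after $w$. Hence $w'$ is not the parent of $w$. The shared element is therefore not fresh, so it is $e$, and $w'$ is essential. But $\exists\rho$ was already in $\mathrm{tp}_H(e)$ when $w'$ was added, a contradiction.

*Step 3: shortening.* Call an edge of $W$ *plain* if it is inessential and has exactly one child in $W$. Suppose that $w_1,\dots,w_{j+1}$ is a descending chain with $j\geq1$, where $w_1,\dots,w_j$ are plain and $w_1,w_{j+1}$ have the same direction. Delete $w_1,\dots,w_j$, and give $w_{j+1}$ the source of $w_1$ and its parent, if any. This preserves (U). It also preserves the property that each direction is implied by $\mathrm{given}$ at a root and by the parent elsewhere.

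All leaves are essential, so at most $2r$ edges are not plain. After exhaustive shortening, we thus have $|W|\le2r(r+1)$.

*Step 4: completion.* We assign types as follows. The individuals, the element $e$ and the sources of roots keep their types from $\mathcal I$. The fresh target of an edge with direction $\rho$ gets the type $\mathrm{cl}(\{\exists\rho^-\})$. For each role $\rho$ that is nonempty in $\mathcal I$, a further element $z_\rho$ gets the type $\mathrm{cl}(\{\exists\rho^-\})$. All other elements get the empty type.

Let $\mathcal I'$ consist of the concept facts given by these types, the asserted edges and $W$. Whenever $\exists\rho$ is in the type of $u$ and these facts include no $\rho$-edge at $u$, also add $\rho(u,z_\rho)$. Every element then has exactly its assigned type. Each assigned type is closed under $\mathrm{cl}$ and is contained in a type of $\mathcal I$. So $\mathcal I'$ is a model with polynomially many facts. Property (U) holds among all edges of $\mathcal I'$, because no $z_\rho$ is a source in $W$.

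*Step 5: minimization.* As $\mathcal I'$ has finitely many facts, there is a minimal model $\mathcal J\subseteq\mathcal I'$ with the same fixed predicates, by the discussion preceding (M). The element $e$ and the sources of roots satisfy their sets $\mathrm{given}(\cdot)$ in $\mathcal J$. By (U) and induction along the forest, $\mathcal J$ contains all of $W$.

By (3) and the definition of essential edges, $e$ satisfies $\mathrm{tp}_{H_{\mathcal I}}(e)$ in $\mathcal J$. By (M) and $\mathcal J\subseteq\mathcal I'$, the types of $e$ in $\mathcal I$ and $\mathcal J$ can then differ only in varying concept names. Add the missing ones at $e$. The result is a minimal model of polynomial size in which $e$ has the same type as in $\mathcal I$. □
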